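# Exact detection of changepoints under concave penalties with few runs of PELT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several standard criteria for segmenting $n$ observations use a penalty $\beta f(m)$ that is concave in the number of changepoints $m$. The PELT algorithm handles linear penalties only. Rerunning it with the tangent slope of the penalty need not reach the optimum, and enumerating its solutions can take of order $n$ runs. We ask how many runs are needed. We show that one change to the tangent iteration makes it exact. On every data set the new method uses as few runs as any exact search over penalty constants, up to a constant factor and an additive $\mathcal O(\log n)$. For the usual penalties, whatever the data and cost function, this number is polylogarithmic for all $\beta$ outside a small set, whose size we bound sharply. For any fixed $\beta$, with least squares cost and a bounded signal in Normal noise, it is at most $n^{1/4}$ on average, up to logarithmic factors. The exceptional values of $\beta$ matter: for a prescribed $\beta$ and general costs, a truly subcubic algorithm of any kind would give one for all-pairs shortest paths.

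## 1. INTRODUCTION

When a long series contains many changes, there is good reason to charge less for each further changepoint. The logarithm of the number of segmentations with $m$ changepoints is concave in $m$, and the penalties derived by Lebarbier (2005) and Birgé and Massart (2007) share this shape. Minimum description length also gives a concave penalty (Davis et al., 2006).

The fastest exact search methods need a linear penalty. These include Optimal Partitioning (Jackson et al., 2005), whose cost is $\mathcal O(n^2)$, and the PELT method of Killick et al. (2012), whose cost can be $\mathcal O(n)$. Segment Neighbourhood (Auger and Lawrence, 1989) allows any penalty, but costs $\mathcal O(n^3)$ if the number of changes is unrestricted. For concave penalties Killick et al. (2012) propose running PELT repeatedly with an updated penalty constant. They point out that this may miss the optimum, and suggest that a better search could be found.

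We ask how many runs of PELT are needed to solve the concave problem exactly. The answer is given by a covering number that can be read from the criterion. No exact search over penalty constants can use fewer runs than this number, and a simple method matches it up to a constant factor and an additive logarithm. The covering number can be of order $n$. However, a single data set cannot make it large for many values of $\beta$. For Lebarbier's penalty, the number of runs averaged over any fixed range of $\beta$ is $\mathcal O(\log n\sqrt{\log\log n})$ on every data set, and this order is attained. We know of no earlier sublinear bound on the number of runs for exact minimisation.

Section 2 gives notation and reviews earlier work. The method is introduced in Section 3, where we also bound its computational cost. Section 4 gives examples showing that the bounds are sharp, and Section 5 is a discussion. All proofs are in the Supplementary Material that follows the references.

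## 2. BACKGROUND

Let $y_{1:n}$ be the data, with $n\ge3$, and let $\mathcal C$ be a real-valued segment cost. For $0\le m\le n-1$ write

$$Q_m=\min_{0=\tau_0<\tau_1<\dots<\tau_{m+1}=n}\ \sum_{i=1}^{m+1}\mathcal C(y_{(\tau_{i-1}+1):\tau_i}).$$

Given $\beta>0$, we seek a segmentation that attains

$$V^*=\min_m V(m),\qquad V(m)=Q_m+\beta f(m). \tag{1}$$

A *run* of PELT with constant $\gamma$ returns $G(\gamma)=\min_m\{Q_m+\gamma m\}$ and a segmentation attaining it.

Throughout, $f$ is twice continuously differentiable on $[0,n-1]$ with $f'>0>f''$. We also assume that, for some constant $\rho$,

$$|f''(x)|\le\rho\,|f''(x')|\quad\text{whenever}\quad \tfrac12\le\frac{x+1}{x'+1}\le2. \tag{2}$$

Two summaries of the penalty will appear in our bounds:

$$\Lambda=\log\frac{f'(0)}{f'(n-1)},\qquad J=\log_2\!\big(ne^{\Lambda}\big).$$

Each of the following penalties satisfies (2) with $\rho=4$ and has $J=\mathcal O(\log n)$.

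| | $f(m)$ | $\Lambda$ |
|---|---|---|
| (P1) | $(m+1)\{c_1\log\frac n{m+1}+c_2\}$, with $c_2>c_1>0$ | $\log\log n+\mathcal O(1)$ |
| (P2) | $(m+1)^\alpha$, with $0<\alpha<1$ | $(1-\alpha)\log n$ |
| (P3) | $\log(m+1)$ | $\log n$ |
| (P4) | $(m+1)\log n+\log(m+1)$ | at most $1/\log n$ |

Here (P1) is the penalty of Lebarbier (2005). Penalty (P4) is that of Davis et al. (2006), with $\log(m+1)$ in place of $\log m$.

### 2.1 The tangent iteration

Theorem 3.3 of Killick et al. (2012) shows that a solution of (1) with $\hat m$ changepoints is also optimal for the linear penalty with $\gamma=\beta f'(\hat m)$. Their procedure starts at $k=1$ and runs PELT with $\gamma=\beta f'(k)$. It then replaces $k$ by the number of changepoints found, and repeats until $k$ stops changing. Section 4.1 gives data on which, over a wide range of $\beta$, this finds no changepoints although the solution has order $n$ of them.

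### 2.2 Exact methods

*Segment Neighbourhood.* This computes every $Q_m$, using one pass of dynamic programming for each $m$. Functional pruning (Rigaill, 2015) speeds up the passes but does not reduce their number.

*Enumerating the linear solutions.* The CROPS method of Haynes et al. (2017) finds the optimal segmentations for all $\gamma$ in an interval. Applied to $[\beta f'(n-1),\beta f'(0)]$ it solves (1). It needs a run for each segmentation it finds, and there can be of order $n$ of these. Faster solvers for the linear problem (Maidstone et al., 2017; Runge et al., 2025) reduce the cost of a run. Our bounds on the number of runs apply to them as well.

### 2.3 Related ideas in optimisation

Our method evaluates next wherever a lower bound is smallest. This principle is that of Piyavskii (1972); see also Hoffman (1981) and Breiman and Cutler (1993). Hansen et al. (1991) compare Piyavskii's method with the best possible one for Lipschitz functions, and Daskalakis et al. (2016) make a similar comparison for approximating convex curves. Bounding a concave function by its chords is the idea behind Falk and Soland (1969).

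Approximation schemes for objectives of the type (1) are known (Goyal and Ravi, 2013). Averaging over $\beta$ is a form of smoothed analysis (Spielman and Teng, 2004). Beier and Vöcking (2006) and Kelner and Nikolova (2007) obtain polynomial bounds for related problems by perturbing many coefficients. We vary a single scalar and obtain polylogarithmic bounds.

## 3. AN OPTIMISTIC SEARCH METHOD

A run of PELT carries information about every number of changepoints, since $Q_m\ge G(\gamma)-\gamma m$ for all $m$. Algorithm 1 keeps these lower bounds. It takes its next tangent at the value of $m$ for which the resulting bound on $V(m)$ is lowest.

---

**Algorithm 1: Optimistic Search**

**Input:** Data $y_{1:n}$, a cost $\mathcal C$ and a penalty $\beta f$.

**Initialise:** Set $k=1$, $U=\infty$ and $B(m)=-\infty$ for $m=0,\dots,n-1$.

**Iterate**

1. Run PELT with $\gamma=\beta f'(k)$. Let $m'$ be the number of changepoints found.
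2. If $V(m')<U$, store the segmentation and set $U=V(m')$.
3. For each $m$, replace $B(m)$ by $\max\{B(m),\,G(\gamma)-\gamma m+\beta f(m)\}$.
4. Let $k$ be a minimiser of $B$. Stop if $B(k)\ge U$.

**Output** the stored segmentation.

---

**Theorem 3.1.** *Algorithm 1 stops after at most $n$ runs and returns a solution of (1).*

**Proof.** See Section A of the Supplementary Material. □

Write $R(\beta)$ for the number of runs used. To describe it, let $L_{p,q}$ be the affine function that agrees with $f$ at the integers $p<q$. Call the interval $[p,q]$ *clear* if

$$V(m)-V^*\ \ge\ \beta\{f(m)-L_{p,q}(m)\}\qquad\text{for all integers } m\in[p,q]. \tag{3}$$

Single points also count as clear. By concavity, subintervals of a clear interval are clear. Let $N(\beta)$ be the smallest number of clear intervals that cover $\{0,\dots,n-1\}$.

We compare Algorithm 1 with an arbitrary *search scheme*. Such a scheme chooses each penalty constant using the numbers of changepoints and the costs reported by earlier runs, and finally returns one of the segmentations found. It is *exact* if it solves (1) for all data and cost functions, however ties are broken within the runs. The tangent iteration and CROPS are both search schemes.

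**Theorem 3.2.** *For every data set, cost function and $\beta$, every exact search scheme uses at least $N(\beta)$ runs. Algorithm 1 uses*

$$R(\beta)\le C_\rho\{N(\beta)+\log_2 n\}$$

*runs, where $C_\rho$ depends only on $\rho$, and $C_4=14$.*

**Proof.** See Section B of the Supplementary Material. □

The lower bound holds because the values of $m$ that one run rules out form a clear interval. For the upper bound, a run whose tangent point lies in a clear interval rules out everything between that point and one end. Choosing the lowest bound then prevents the search from crossing the interval in many small steps.

### 3.1 The number of runs for most penalty constants

The covering number is large only if $V$ is close to its minimum at many values of $m$. Changing $\beta$ tilts $V$, so this cannot persist. Define the *logarithmic measure* of a set $E\subset(0,\infty)$ as $\int_E d\beta/\beta$.

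**Theorem 3.3.** *For every data set, every cost function and every $K\ge2$, the set*

$$\{\beta>0:\ N(\beta)>8KJ\}$$

*has logarithmic measure at most $\Lambda/K^2$. Consequently, if $\log\beta$ is uniform on any interval of length $\epsilon$, then*

$$\mathbb E\,N(\beta)\le16J\big(1+\sqrt{\Lambda/\epsilon}\big),\qquad \mathbb E\,R(\beta)\le17C_\rho J\big(1+\sqrt{\Lambda/\epsilon}\big). \tag{4}$$

**Proof.** See Section C of the Supplementary Material. □

No model for the data is assumed, and the algorithm remains exact on the exceptional set. For fixed $\epsilon$, the average number of runs is $\mathcal O(\log n\sqrt{\log\log n})$ for (P1), $\mathcal O(\log^{3/2}n)$ for (P2) and (P3), and $\mathcal O(\log n)$ for (P4).

### 3.2 A fixed penalty constant with noisy data

The least squares cost of a segment is its residual sum of squares about its mean. For this cost, rescaling the data has the same effect as changing $\beta$. Noise makes the scale of the data slightly random, so Theorem 3.3 gives a bound at each fixed $\beta$.

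**Theorem 3.4.** *Let $y_1,\dots,y_n$ be independent and Normal with means $\mu_1,\dots,\mu_n$ and variance $\sigma^2$, and use the least squares cost. Then for every $\beta>0$,*

$$\mathbb E\,R(\beta)\le CJ\Big\{1+\sqrt\Lambda\,\big(n+\|\mu\|^2/\sigma^2\big)^{1/4}\Big\},$$

*where $C$ depends only on $\rho$.*

**Proof.** See Section D of the Supplementary Material. □

For (P1)–(P4) and signals of bounded mean square, this is $n^{1/4}$ up to logarithmic factors. The number and spacing of the changes play no part.

### 3.3 Computational cost

The constants used by Algorithm 1 depend on the data, so we need to control the cost of all its runs together. Let $T(\gamma)$ be the total number of candidate changepoints that PELT examines with constant $\gamma$.

**Theorem 3.5.** *Suppose that splitting a segment never increases its cost, and that PELT is used with pruning constant zero. Then $T(\gamma)\le T(\Gamma)$ whenever $0<\gamma\le\Gamma/2$. Hence Algorithm 1 has cost $\mathcal O\{R(\beta)T(\Gamma)\}$ for any $\Gamma\ge2\beta f'(0)$.*

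**Proof.** See Section E of the Supplementary Material. □

For example, take $f(m)=n\phi(m/n)$, where $\phi$ is a fixed smooth function on $[0,1]$ with $\phi'>0>\phi''$. On a fixed range of $\beta$, the quantities $\rho$, $\Lambda$ and $\Gamma$ are bounded. Suppose that $\mathbb E\,T(\Gamma)=\mathcal O(n)$, for which Theorem 3.2 of Killick et al. (2012) gives sufficient conditions. Then the average cost of solving (1) exactly is $\mathcal O(n\log n)$.

For (P1) and (P4), $\Gamma$ is of order $\log n$, so the comparison is with one run of PELT under a penalty of SIC type. For any cost function, a run needs at most $\mathcal O(n^2)$ evaluations of $\mathcal C$.

## 4. HARD EXAMPLES

### 4.1 Changes in mean

By Theorem 3.2, a lower bound on $N(\beta)$ applies to every exact search scheme.

**Theorem 4.1.** *Let $f$ be one of (P1)–(P3) and use the least squares cost. There are constants $c,K_0>0$ such that the following hold for large $n$.*

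*(a) For every $\beta$ there is a data set with $N(\beta)\ge\lfloor(n-1)/7\rfloor$.*

*(b) For $K_0\le K\le n^{1/4}$ there is a data set with $N(\beta)\ge cK\log n$ throughout an interval of $\beta$ of logarithmic measure $\Lambda/(3K^2)$.*

*(c) Fix $\eta>0$ and let $n$ be even and large enough. There are $\beta$ and $\mu$, with $\|\mu\|^2\le n^{1+\eta}$, such that under standard Normal noise $N(\beta)\ge cn^{1/4}$ with probability at least $1/2$.*

**Proof.** See Section F of the Supplementary Material. □

Part (b) shows that Theorem 3.3 is sharp up to constants for each of these penalties. Rescaling the data moves the interval to any position, so the orders stated after Theorem 3.3 for (P1)–(P3) are attained. Part (c) shows that the exponent $1/4$ in Theorem 3.4 cannot be lowered.

Averaging over $\beta$ does not repair the tangent iteration. Section F also gives data for which it returns no changepoints, while the solution has $3\lfloor(n-1)/7\rfloor$, throughout an interval of logarithmic measure $\{1-o(1)\}\Lambda$.

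### 4.2 General cost functions

An algorithm might examine the segment costs directly, without calling PELT. For general costs this is unlikely to remove the difficulty at exceptional $\beta$. Call an algorithm *truly subcubic* if, for some $\delta>0$, it takes time $\mathcal O(n^{3-\delta})$ times a polynomial in the bit length of the input numbers. It is a standard conjecture that all-pairs shortest paths has no such algorithm.

**Theorem 4.2.** *Fix one of (P1)–(P4) and $\beta>0$, with rational constants. If (1) has a truly subcubic algorithm when the segment costs are given as a table, then so does all-pairs shortest paths with integer weights.*

**Proof.** See Section G of the Supplementary Material. □

Under the conjecture, the cubic cost of Segment Neighbourhood is therefore essentially optimal when $\beta$ is fixed before the table is chosen. If the table is fixed first and $\beta$ is drawn from any fixed interval, (4) gives an expected cost of $\mathcal O(n^2\log^{3/2}n)$.

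## 5. DISCUSSION

For most values of $\beta$, a concave penalty costs only a polylogarithmic factor more than a linear one. Optimistic Search achieves this with an unmodified implementation of PELT and one extra array. It has no tuning parameters, and its final lower bounds certify the answer. Theorems 3.1–3.3 depend only on the sequence $Q_m$, so the upper bounds apply to any model selection problem whose linearly penalised form can be solved exactly.

The results have some limits. The lower bounds in Theorems 3.2 and 4.1 concern search schemes, and Theorem 4.2 concerns general tables of costs. Neither excludes a faster method designed for one particular cost. We have identified the exponent in Theorem 3.4 but not its logarithmic factors. We have not studied running times by simulation, and have made no attempt to optimise the constants.

## SUPPLEMENTARY MATERIAL

Below, $c$ and $C$ are positive constants whose values may change from line to line.

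### A. Proof of Theorem 3.1

Since $G(\gamma)-\gamma m\le Q_m$, we always have $B\le V$. On stopping, $U\le\min B\le V^*$, so the stored segmentation is optimal.

Suppose the run at $k$ finds $m'$ changepoints. After that run, concavity gives

$$B(k)\ge Q_{m'}+\beta\{f(k)+f'(k)(m'-k)\}\ge V(m')\ge U. \tag{5}$$

As $B$ never decreases and $U$ never increases, the algorithm stops if $k$ is selected again. So no value of $k$ is used twice. □

### B. Proof of Theorem 3.2

*Lower bound.* Suppose an exact scheme uses constants $\gamma_1,\dots,\gamma_r$, and the runs report $m_1,\dots,m_r$ changepoints. Put

$$Q'_m=\max_i\{G(\gamma_i)-\gamma_im\}.$$

Then $Q'\le Q$, with equality at each $m_i$, and $m_i$ minimises $Q'_m+\gamma_im$.

The sequence $Q'$ is itself the sequence of optimal costs of a segmentation problem. To see this, take distinct observations. Give the segment $y_{(m+1):n}$ cost $Q'_m$, each single observation before the last cost zero, and every other segment a very large cost.

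On this problem the scheme can receive the same reports as before. It then returns a segmentation with criterion value $V^*$. Exactness therefore implies that $Q'_m+\beta f(m)\ge V^*$ for all $m$. Hence the sets

$$I_i=\{m:\ G(\gamma_i)-\gamma_im+\beta f(m)\ge V^*\}$$

cover $\{0,\dots,n-1\}$. By concavity, each non-empty $I_i$ is an interval $[p,q]$. If $p<q$, the affine function $G(\gamma_i)-\gamma_im+\beta L_{p,q}(m)$ is at least $V^*$ at both ends, and so throughout. Thus $Q_m+\beta L_{p,q}(m)\ge V^*$ on $[p,q]$, which is (3). It follows that $r\ge N(\beta)$.

*Upper bound.* Define

$$D(x,k)=\beta\{f(k)+f'(k)(x-k)-f(x)\},$$

$$b_k(x)=G(\beta f'(k))-\beta f'(k)x+\beta f(x)-V^*.$$

Then $b_k(x)=b_k(k)-D(x,k)$, and $b_k(k)\ge0$ by the calculation in (5). At any stage, $B-V^*$ is the maximum of $b_k$ over the values $k$ used so far. Since $\min B\le V^*$,

$$b_k(k')\le0\quad\text{whenever $k'$ is used after $k$.} \tag{6}$$

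Take a partition into $N(\beta)$ clear intervals, and cut it further just before each $m\geq 1$ for which $m+1$ is a power of two. This gives at most $N(\beta)+\log_2n$ clear intervals. It suffices to show that at most $C_\rho$ values are used in each.

Fix one of them, $[p,q]$ with $p<q$, and let $s$ be the slope of $L=L_{p,q}$. By (2) there is $a>0$ with $a\le\beta|f''|\le\rho a$ on $[p,q]$. Hence

$$\tfrac a2(x-k)^2\le D(x,k)\le\tfrac{\rho a}2(x-k)^2\qquad\text{for } x,k\in[p,q]. \tag{7}$$

We first show that

$$b_k(q)\ge0\quad\text{if } k\in[p,q] \text{ and } f'(k)\le s. \tag{8}$$

This requires $Q_m+\beta\{f(q)+f'(k)(m-q)\}\ge V^*$ for every $m$. For $m>q$, the term in braces is at least $f(m)$, which suffices. For $m\le q$ it is at least $L(m)$. Now $Q_m+\beta L(m)\ge V^*$ holds by (3) if $m\ge p$, and because $L(m)\ge f(m)$ if $m<p$. This proves (8).

Let $k_1,\dots,k_r$ be the values used in $(p,q)$ that have $f'(k)\le s$, in order of use. By (6) and (8),

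$$D(k_{i+1},k_i)\ge D(q,k_i).$$

As $D(\cdot,k_i)$ is strictly increasing on $[k_i,q]$, this forces $k_{i+1}<k_i$. By (7) it also gives $k_i-k_{i+1}\ge(q-k_i)/\sqrt\rho$. Thus

$$q-k_{i+1}\ge(1+\rho^{-1/2})(q-k_i). \tag{9}$$

Suppose $r\ge3$ and put $d=k_2-k_r$. We claim that $d\le3\sqrt\rho\,(k_1-k_2)$. This is immediate if $d=1$. Otherwise choose an integer $x$ in the middle third of $[k_r,k_2]$, and consider the moment at which $k_2$ is selected.

Every value $k$ used earlier lies outside $[k_r,k_2]$, because the only values ever used there are $k_2,\dots,k_r$. By (6), $b_k$ is non-positive at both ends of this interval. It decreases as we move into the interval from the end nearer to $k$, and $b_k''\le-a$ there. Hence

$$B(x)-V^*\le-\tfrac a2(d/3)^2.$$

On the other hand,

$$B(k_2)-V^*\ge b_{k_1}(k_2)\ge-\tfrac{\rho a}2(k_1-k_2)^2.$$

Since $k_2$ minimises $B$, the claim follows.

The claim gives $q-k_r\le(1+3\sqrt\rho)(q-k_2)$. Together with (9), this yields

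$$r\le r_\rho=2+\left\lfloor\frac{\log(1+3\sqrt\rho)}{\log(1+\rho^{-1/2})}\right\rfloor.$$

The values with $f'(k)>s$ are handled in the same way, with $p$ in place of $q$. Counting the two endpoints, we may take $C_\rho=2r_\rho+2$. For $\rho=4$ we have $r_\rho=6$. □

### C. Proof of Theorem 3.3

We build a binary tree of intervals that does not depend on $\beta$. Define the *width* of $I=[p,q]$ as $w_I=f(q)-f(p)$, and put $\lambda_I=\log\{f'(p)/f'(q)\}$. The root is $[0,n-1]$. If $p<q$, the children of $[p,q]$ are $[p,r]$ and $[r+1,q]$, where $r$ is the largest integer with $f(r)\le\{f(p)+f(q)\}/2$. Each child has at most half the width of its parent.

Descending from the root and stopping at clear intervals gives a partition. So $N(\beta)$ is at most one plus the number of intervals in the tree that are not clear.

Intervals with $q-p\le1$ are always clear. The others have widths between $2f'(n-1)$ and $nf'(0)$, and so fall into at most $J$ groups, each with widths in a range $(W/2,W]$. Two intervals in one group cannot be nested, so they are disjoint. The sum of $\lambda_I$ over a group is therefore at most $\Lambda$.

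For $p<m<q$ we have

$$f(m)-L_{p,q}(m)\le\theta_Iw_I,\qquad\theta_I=\min(1,\lambda_I/4). \tag{10}$$

Indeed, put $u=\{f(m)-f(p)\}/w_I$ and $v=(m-p)/(q-p)$, so that the left side is $(u-v)w_I$. The difference $\operatorname{logit}u-\operatorname{logit}v$ is the logarithm of the ratio of the mean slopes of $f$ on $[p,m]$ and $[m,q]$. It is thus at most $\lambda_I$. The inverse of the logit has derivative at most $1/4$, which gives (10).

For each $\beta$ let $\hat m(\beta)$ be the smallest minimiser of (1). Call $I$ *near* if $f(\hat m(\beta))$ is within $Kw_I$ of $[f(p),f(q)]$, and *far* otherwise. In one group, the images under $f$ of the near intervals are disjoint. They have length more than $W/2$ and lie within $(K+1)W$ of $f(\hat m(\beta))$. So for every $\beta$, the groups contain at most $4(K+1)J$ near intervals in all.

Now fix $I$. Suppose it is far and not clear at two values $\beta\ne\beta'$, with $\hat m(\beta)$ and $\hat m(\beta')$ on the same side of $I$. Label them so that $\beta>\beta'$ if this side is the left, and $\beta<\beta'$ if it is the right. Let $m\in I$ violate (3) at $\beta$, and write $m'=\hat m(\beta')$. By (10) and the optimality of $m'$ at $\beta'$,

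$$Q_m+\beta f(m)\le Q_{m'}+\beta f(m')+\beta\theta_Iw_I,$$

$$Q_{m'}+\beta'f(m')\le Q_m+\beta'f(m).$$

Adding these gives

$$(\beta-\beta')\{f(m)-f(m')\}\le\beta\theta_Iw_I.$$

By the labelling, the left side is at least $|\beta-\beta'|Kw_I$. Hence $|1-\beta'/\beta|\le\theta_I/K\le1/2$, and so

$$|\log(\beta'/\beta)|\le2\theta_I/K\le\lambda_I/(2K).$$

Allowing for both sides, the set of $\beta$ at which $I$ is far and not clear has logarithmic measure at most $\lambda_I/K$.

Summing over $I$, the number of intervals that are far and not clear has integral at most $\Lambda J/K$ with respect to $d\beta/\beta$. By Markov's inequality, it exceeds $KJ$ on a set of logarithmic measure at most $\Lambda/K^2$. Outside this set,

$$N(\beta)\le1+4(K+1)J+KJ\le8KJ.$$

For (4), put $K_1=\max(2,\sqrt{\Lambda/\epsilon})$. Then

$$\frac{\mathbb E\,N(\beta)}{8J}\le K_1+\int_{K_1}^\infty\frac{\Lambda}{\epsilon K^2}\,dK\le2+2\sqrt{\Lambda/\epsilon}.$$

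The bound on $R$ follows from Theorem 3.2, since $\log_2n\le J$. □

### D. Proof of Theorem 3.4

By rescaling we may take $\sigma=1$. Write $N(y,\beta)$ to show the dependence on the data. For the least squares cost, $N(e^uy,\beta)=N(y,e^{-2u}\beta)$.

Put $h=(n+\|\mu\|^2)^{-1/2}$, and let $\xi$ be uniform on $[-h,h]$ and independent of $y$. Applying (4) conditionally on $y$ gives

$$\mathbb E\,N(e^\xi y,\beta)\le16J\big\{1+\sqrt{\Lambda/(4h)}\big\}. \tag{11}$$

Let $p$ be the density of $y$. The density of $e^\xi y$ is $\tilde p(x)=\mathbb E\{e^{-n\xi}p(e^{-\xi}x)\}$. By Jensen's inequality and the symmetry of $\xi$,

$$\log\frac{\tilde p(x)}{p(x)}\ge-\tfrac12\big(\mathbb Ee^{-2\xi}-1\big)\|x\|^2+\big(\mathbb Ee^{-\xi}-1\big)\langle x,\mu\rangle\ge-Ch^2\big(\|x\|^2+\|\mu\|^2\big).$$

Thus $p\le C\tilde p$ on the set where $\|x-\mu\|^2\le2n$. By Chebyshev's inequality, $y$ falls outside this set with probability at most $2/n$. Since $N\le n$ always,

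$$\mathbb E\,N(y,\beta)\le C\,\mathbb E\,N(e^\xi y,\beta)+2.$$

The result follows from (11) and Theorem 3.2. □

### E. Proof of Theorem 3.5

Let $F_\gamma(s)$ be the optimal penalised cost of $y_{1:s}$, with $F_\gamma(0)=-\gamma$. PELT keeps a candidate $t$ for as long as it passes, at each time $s>t$, the test

$$F_\gamma(t)+\mathcal C(y_{(t+1):s})\le F_\gamma(s).$$

Suppose this holds at $s$. Take any segmentation of $y_{(t+1):s}$ with $j\ge1$ changepoints and unpenalised cost $S$. Then $F_\gamma(s)\le F_\gamma(t)+S+(j+1)\gamma$, so

$$\mathcal C(y_{(t+1):s})\le S+(j+1)\gamma\le S+j\Gamma.$$

The outer inequality also holds when $j=0$.

Now cut a segmentation attaining $F_\Gamma(s)$ at $t$. This does not increase its unpenalised cost. The part up to $t$, with penalties for its interior changepoints, contributes at least $F_\Gamma(t)$. By the last display, the part after $t$ contributes at least $\mathcal C(y_{(t+1):s})$. So $t$ also passes the test at $s$ with constant $\Gamma$, and $T(\gamma)\le T(\Gamma)$.

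Every run in Algorithm 1 has $\gamma\le\beta f'(0)$. The other steps cost $\mathcal O(n)$ per run, and $T(\Gamma)\ge n$. □

### F. Proof of Theorem 4.1

We use one consequence of (3). If $[p,q]$ is clear and $|f''|\ge\omega$ on it, then every integer $m$ in its middle third satisfies

$$V(m)-V^*\ge\tfrac12\beta\omega(m-p)(q-m)\ge\beta\omega(q-p)^2/9. \tag{12}$$

*A family of data sets.* Let $h=\lfloor(n-1)/7\rfloor$ and $g_1\ge\dots\ge g_h>0$. Put $x_j=\sqrt{3g_j/2}$ and $t_j=7j-3$. Set $y_{t_j}=x_j$ and $y_{t_j+1}=-x_j$, and let all other observations be zero. The partial sums $S_t=y_1+\dots+y_t$ equal $x_j$ at $t_j$ and vanish elsewhere.

The cost of a segmentation is $3\sum_jg_j$ minus

$$\sum_i\frac{(S_{\tau_i}-S_{\tau_{i-1}})^2}{\tau_i-\tau_{i-1}}\le\sum_i\frac{S_{\tau_i}^2+S_{\tau_{i-1}}^2}{\tau_i-\tau_{i-1}}.$$

Index $j$ contributes to the right side only if $t_j$ is a changepoint. It then contributes $x_j^2(1/l+1/l')$, where $l$ and $l'$ are the lengths of the adjoining segments. If the window $[t_j-3,t_j+3]$ holds one, two, or at least three changepoints, this is at most $x_j^2/2$, $5x_j^2/4$ or $2x_j^2$ respectively. So a window with $k$ changepoints contributes at most $g_j\min(k,3)$. Changepoints at $t_j-1,t_j,t_j+1$ reduce the cost by exactly $3g_j$.

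The windows are disjoint. Hence $Q_{3j}=3\sum_{i>j}g_i$, and between these points $Q_m$ is at least the linear interpolant. Since $f$ is concave and increasing, $V^*=\min_{0\le j\le h}V(3j)$. With $a_j=\{f(3j)-f(3j-3)\}/3$,

$$V(3j)-V(3j-3)=3(\beta a_j-g_j). \tag{13}$$

*Part (a).* Take $g_j=\beta a_j$. Then each of $0,3,\dots,3h$ minimises $V$. By strict concavity, no clear interval has a minimiser in its interior. So the $h$ points $1,4,\dots,3h-2$ lie in different clear intervals.

*Part (b).* Put $\kappa=K^{-2}$ and $g_j=a_j^{1+\kappa}$. Let $j_0=\lceil\sqrt h\rceil$ and $j_1=\lfloor h/2\rfloor$. For (P1)–(P3) and large $n$ we have $\log(a_{j_0}/a_{j_1})\ge\Lambda/3$. So the interval $[a_{j_1}^\kappa,a_{j_0}^\kappa]$ has logarithmic measure at least $\Lambda/(3K^2)$.

Fix $\beta$ in this interval, and let $k$ be the largest index with $a_k^\kappa\ge\beta$. Then $j_0\le k\le j_1$, and $V^*=V(3k)$ by (13). For $j>k$, the inequality $1-x^\kappa\le\kappa(1/x-1)$ gives

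$$\beta a_j-g_j\le\beta a_j\{1-(a_j/a_k)^\kappa\}\le\beta\kappa(a_k-a_j).$$

By (2) there is $\omega$ with $\omega\le|f''|\le C\omega$ on $[3k-3,6k]$. Summing (13), we obtain

$$V(3k+t)-V^*\le C\beta\kappa\omega t^2$$

whenever $0\le t\le3k$ is a multiple of three.

An interval of length at least nine has a multiple of three in its middle third. So (12) shows that, for $K\le t\le3k$, every clear subinterval of $[3k,3k+t]$ has length at most $Ct/K$. In any partition into clear intervals, at least $cK$ members therefore meet $(3k+t/2,3k+t]$, and all but two of them lie inside it.

These ranges are disjoint as $t$ runs over the powers of two between $K$ and $3k$. There are at least $c\log n$ such powers, since $K\le n^{1/4}$ and $k\ge\sqrt h$. This proves (b) for a large enough $K_0$.

*The tangent iteration.* Take $g_j=1$ for all $j$, and

$$\frac1{f'(1)}<\beta<\frac{3h}{f(3h)-f(0)}.$$

For (P1)–(P3) this interval has logarithmic measure $\{1-o(1)\}\Lambda$. The runs with constants $\beta f'(1)$ and $\beta f'(0)$ both find no changepoints, so the iteration stops at zero. But $V(3j)$ is strictly concave in $j$ and $V(3h)<V(0)$, so the solution has $3h$ changepoints.

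*Part (c).* Now write $n=2h$ and redefine $a_j=f(h-1+j)-f(h-2+j)$ for $1\le j\le h$. For each of (P1)–(P3),

$$a_j/f'(h)=q(j/h)^2+\mathcal O(1/n),$$

where $q$ is a fixed, positive, infinitely differentiable function on $[0,1]$ with $q(0)=1$ and $q'<0$.

Put $A=n^{\eta/6}$ and $\beta=A^2/f'(h)$. Give the pair $(y_{2j-1},y_{2j})$ the means $(-1)^jA^2\pm A\delta_j/\sqrt2$, where $\delta_j\in[q(1)/2,2]$ will be chosen below. Then $\|\mu\|^2\le n^{1+\eta}$ for large $n$. As a segment on its own, pair $j$ has cost $A^2X_j^2$, where $X_j=\delta_j+Z_j/A$ and the $Z_j$ are independent standard Normal. We work on the event, of probability tending to one, that all noise values are at most $\log n$ in size. On it, every $X_j$ is positive.

First we show that an optimal segmentation cuts all $h-1$ boundaries between pairs. Suppose it misses $u\ge1$ of them, and make the two observations at each missed boundary into singleton segments. The unpenalised cost falls by at least $uA^4$. At most $3u$ changepoints are added, and the new total is at least $h-1$. By concavity the penalty rises by at most

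$$3u\beta\,\frac{f(h-1)-f(0)}{h-1}=\mathcal O(uA^2\log n).$$

For large $n$ this contradicts optimality.

Let $X_{(1)}\ge\dots\ge X_{(h)}$ be the ordered values. Let $v(j)$ be the criterion value when all boundaries are cut, together with the $j$ pairs of largest cost. Then $V^*=\min_jv(j)$, $V(h-1+j)\le v(j)$, and

$$v(j)-v(j-1)=A^2\big\{q(j/h)^2-X_{(j)}^2+\mathcal O(1/n)\big\}. \tag{14}$$

We choose the $\delta_j$ so that these increments nearly vanish. Let $H=q^{-1}$, defined on $[q(1),1]$. Fix an integer $\ell\ge3/\eta$ and set

$$H_A=\sum_{i=0}^{\ell}\frac{(-1)^i}{i!\,(2A^2)^i}\,H^{(2i)}.$$

For large $n$, $H_A$ is strictly decreasing and takes all values in $[1/8,7/8]$. Expand by Taylor's theorem and use $\mathbb EZ^{2i}=(2i)!/(2^ii!)$. The terms in $A^{-2},\dots,A^{-2\ell}$ cancel, so uniformly on compact subsets of $(q(1),1)$,

$$\mathbb E\big\{H_A(x-Z/A);\ |Z|\le\log n\big\}=H(x)+\mathcal O(1/n). \tag{15}$$

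Take independent uniform variables $U_j$ on $[0,1]$. Set $\delta_j=2$ if $U_j<1/8$, set $\delta_j=q(1)/2$ if $U_j>7/8$, and set $\delta_j=H_A^{-1}(U_j)$ otherwise. Then $\mathbb P(\delta_j>x)$ lies in $[1/8,7/8]$ for $q(1)/2<x<2$. On $[q(1),1]$ it equals $H_A(x)$ truncated to that range. It follows that

$$\mathbb P\{X_j>q(t)\}\ge t-\mathcal O(1/n)\quad\text{for }0\le t\le4/5,$$

$$\mathbb P\{X_j>q(t)\}\le t+\mathcal O(1/n)\quad\text{for }1/5\le t\le1.$$

For $1/10\le t\le9/10$ these follow from (15). For the remaining $t$ they follow from the bounds $1/8$ and $7/8$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $h$ IID variables is uniformly within $z/\sqrt h$ of the true one with probability at least $1-2e^{-2z^2}$. Take $z=2$. With probability at least $3/4$, the noise event holds and

$$X_{(j)}\ge q(j/h)-C/\sqrt n\quad\text{for }j\le3h/4,$$

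$$X_{(j)}\le q(j/h)+C/\sqrt n\quad\text{for }j\ge h/4.$$

By averaging, we can fix the $\delta_j$ so that this still has probability at least $1/2$.

On this event, summing (14) gives $v(j)\le v(j')+CA^2\sqrt n$ for every $j\in[h/4,3h/4]$ and every $j'$. Thus $V(m)-V^*\le CA^2\sqrt n$ on a range of about $n/4$ consecutive values of $m$. On that range $\beta|f''|\ge cA^2/n$. By (12), its clear subintervals have length at most $Cn^{3/4}$, and so $N(\beta)\ge cn^{1/4}$. □

### G. Proof of Theorem 4.2

Vassilevska Williams and Williams (2018, Theorem 1.1) show that all-pairs shortest paths with integer weights has a truly subcubic algorithm if and only if detecting a triangle of negative total weight does. We reduce the latter problem to (1). The layout is adapted from the reduction of Kociumaka and Polak (2023) for paths with a bounded number of edges, with concavity taking the place of that bound.

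Take a graph on $\{1,\dots,v\}$ with integer edge weights $w$ in $[-M,M]$, and let $n=4v+1$. Put $z_i=-\beta f(2i+2)/2$. Put also $\theta=\beta\min|f''|/2$, so that $\theta\ge cn^{-2}$. Let $u$ be the largest integer power of two that is at most $\min\{1,\theta/(3M)\}$.

Writing $(s,t]$ for the segment $y_{(s+1):t}$, assign costs as follows:

- $(t-1,t]$ costs zero if $t\le v$ or $t\ge3v+2$;
- $(i,\,v+j]$ costs $u\,w(i,j)+z_i$ for each edge $ij$;
- $(v+j,\,2v+k]$ costs $u\,w(j,k)$ for each edge $jk$;
- $(2v+k,\,n-i']$ costs $u\,w(k,i')+z_{i'}$ for each edge $ki'$.

Every other segment has a cost large enough to make any segmentation containing it have criterion value at least one.

A segmentation that uses only the listed segments has changepoints

$$1,\dots,i,\quad v+j,\quad 2v+k,\quad n-i',\dots,n-1.$$

Its criterion value is

$$u\{w(i,j)+w(j,k)+w(k,i')\}+\beta\Big\{f(i+i'+2)-\tfrac12f(2i+2)-\tfrac12f(2i'+2)\Big\}.$$

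The second term is zero if $i=i'$, and is at least $\theta\ge3Mu$ otherwise. Hence $V^*\le-u$ if the graph has a negative triangle, and $V^*\ge0$ if it does not.

Such a segmentation has at most three non-zero costs. Rounding these table entries to within $u/10$ therefore preserves the distinction. The table then has $\mathcal O(v^2)$ entries of $\mathcal O\{\log(vM)\}$ bits each, so a truly subcubic algorithm for (1) gives one for detecting negative triangles. □
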